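# Ratio 2 in a Single Pass for Size-Constrained $k$-Submodular Maximization with a Noisy Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a $k$-submodular function under a size budget $B$, when the data can be read only once and function values are known only up to a factor $1\pm\epsilon$. Nguyen & Thai (2020) obtained ratios of about $3+4\epsilon B$ for monotone objectives and $4+6\epsilon B$ for non-monotone ones. We give a randomized algorithm, MSTREAM, that lowers these to $2+2\epsilon B$ and $2+4\epsilon B$, up to a factor $1+\delta$. On $n$ elements it uses $\tilde O(B)$ memory and $\tilde O(nk)$ queries, with polynomial dependence on $1/\delta$. A known lower bound rules out any constant below 2. Hence, with an exact oracle, the optimal single-pass ratio for nonnegative objectives is 2 for every $k\ge2$, with or without monotonicity.

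## 1. Introduction

In $k$-submodular maximization under a size constraint (**M$k$SC**), one selects at most $B$ elements of a set $V$ and gives each of them one of $k$ labels, so as to maximize a $k$-submodular function $f$. The labels are topics in **Influence Maximization** and sensor types in **Sensor Placement** (Ohsaka & Yoshida, 2015).

In such applications $f$ is often estimated by simulation, and $V$ may be too large to store. Nguyen & Thai (2020) therefore studied single-pass algorithms that see only an estimate $F$ with $(1-\epsilon)f\le F\le(1+\epsilon)f$. Their algorithms, DSTREAM and RSTREAM, have ratios 3 (monotone) and 4 (non-monotone) when $\epsilon=0$.

The problem contains two separate difficulties. Choosing elements in a single pass costs a factor 2, even when labels are irrelevant (Feldman et al., 2023). Choosing labels with polynomially many queries costs a factor approaching 2 as $k$ grows, even without a constraint (Iwata et al., 2016). We show that one factor of 2 pays for both.

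**Our Contribution.** The table compares the ratios. A common factor $\frac{1+\epsilon}{1-\epsilon}$ and factors arbitrarily close to 1 are omitted. The first row bounds from below the guarantees in Theorems 1–4 of Nguyen & Thai (2020), for the best choice of their parameters.

| | monotone | non-monotone |
|---|---|---|
| DSTREAM, RSTREAM | $3+4\epsilon B$ | $4+6\epsilon B$ |
| **MSTREAM (Theorem 1)** | $\mathbf{2+2\epsilon B}$ | $\mathbf{2+4\epsilon B}$ |
| Lower bound at $\epsilon=0$ | $2$ | $2$ |

- Our main tool is BRIDGE, a single-pass summary. For every $K\le B$ it supplies a random partial solution of size about $K$ whose value pays for the gains of any $K$ discarded optimal elements. It does so by resampling between threshold solutions of different sizes.
- MSTREAM runs several copies of BRIDGE and then completes their partial solutions from the stored elements. Its guarantee improves the earlier ones for every $\epsilon$, $B$ and $k\geq 2$.
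- The constant 2 is optimal. For monotone $f$ and small $\epsilon$, the coefficient of $\epsilon B$ is also optimal among algorithms with $o(n^2)$ queries.

The result is theoretical. Compared with DSTREAM, our algorithm needs randomness, a logarithmic dependence of memory on $n$, and a much larger polynomial in the accuracy parameter.

**Organization.** Section 2 gives definitions and earlier work. Sections 3 and 4 present BRIDGE and MSTREAM. Section 5 gives the lower bounds, and Section 6 concludes. Deferred proofs are in the appendix.

## 2. Preliminaries

### 2.1. Problem Definition

Let $k\ge2$ and $n=|V|$. A **$k$-set** is a map $\mathbf x:V\to\{0,1,\dots,k\}$. Its support $supp(\mathbf x)$ is the set of elements with nonzero label, and $|\mathbf x|=|supp(\mathbf x)|$. We write $\mathbf x\sqsubseteq\mathbf y$ if $\mathbf y$ agrees with $\mathbf x$ on $supp(\mathbf x)$. The $k$-set $\langle e,i\rangle$ gives label $i$ to $e$ and label 0 to all other elements.

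The meet $\mathbf x\sqcap\mathbf y$ keeps the labels on which $\mathbf x$ and $\mathbf y$ agree. The join $\mathbf x\sqcup\mathbf y$ keeps every nonzero label of either, except that an element with two different nonzero labels gets 0. A function $f$ is **$k$-submodular** if
$$f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\quad\text{for all }\mathbf x,\mathbf y.$$
For $e\notin supp(\mathbf x)$, put $\Delta_{e,i}f(\mathbf x)=f(\mathbf x\sqcup\langle e,i\rangle)-f(\mathbf x)$. We call $f$ **monotone** if all these gains are nonnegative. Ward & Živný (2016) proved that $k$-submodularity is equivalent to the following two properties together.

- *Orthant submodularity:* $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ whenever $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$.
- *Pairwise monotonicity:* $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ whenever $i\ne j$.

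**Definition 1 (Noisy M$k$SC).** Let $f$ be nonnegative and $k$-submodular with $f(\mathbf 0)=0$. Let $0\le\epsilon<1$ and $1\le B\le n$. Given oracle access to a function $F$ with $(1-\epsilon)f\le F\le(1+\epsilon)f$, maximize $f(\mathbf s)$ subject to $|\mathbf s|\le B$.

When $\epsilon>0$, the existence of $F$ already forces $f\ge0$. Elements arrive in an arbitrary order fixed in advance, and $n$ is known. An algorithm has ratio $\rho$ if its output satisfies $\mathrm{OPT}\le\rho\,\mathrm E f(\mathbf s)$.

Fix an optimal solution $\mathbf o$, let $O=supp(\mathbf o)$, and assume $\mathrm{OPT}=f(\mathbf o)>0$. Define
$$D_e(\mathbf x)=\max_i\Delta_{e,i}f(\mathbf x),\qquad \hat D_e(\mathbf x)=\max_i\Delta_{e,i}F(\mathbf x).$$
The two properties above show that $0\le D_e\le\mathrm{OPT}$ and that $D_e$ is nonincreasing along $\sqsubseteq$.

Order $O$ arbitrarily, and let $\mathbf o_{<e}$ be the restriction of $\mathbf o$ to the elements before $e$. Put $v_e=\Delta_{e,\mathbf o(e)}f(\mathbf o_{<e})$. Then $\sum_{e\in O}v_e=\mathrm{OPT}$. Also $v_e\ge0$, because $v_e$ is at least the loss from deleting $e$ from the optimal solution.

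Our algorithm queries only feasible $k$-sets, and returns the queried $k$-set $\mathbf s$ of largest $F$-value. Let $U=F(\mathbf s)$ and $\zeta=\epsilon U/(1-\epsilon)$. In every execution,
$$U\le2\,\mathrm{OPT},\qquad f(\mathbf s)\ge\frac U{1+\epsilon},\qquad |F(\mathbf x)-f(\mathbf x)|\le\zeta\ \text{ for every queried }\mathbf x. \tag{1}$$
We write $\zeta_0\le\zeta$ for the same quantity computed from the queries made during the pass.

### 2.2. Related Work

**Maximizing $k$-submodular functions.** Iwata et al. (2016) obtained ratio 2 without constraints, and Ohsaka & Yoshida (2015) obtained ratio 2 for monotone M$k$SC. Both compare the current solution with a hybrid of it and the optimum, as do Ward & Živný (2016). Chen et al. (2026a) reached ratio 2 offline for non-monotone objectives under a size or knapsack constraint; see also Chen et al. (2026b). They sample between the two best labels in proportion to their gains, and use a potential that depends on the remaining budget. Our completion step takes both ideas from them. We prove the version we need, which starts from a nonempty solution and allows noise, thresholds and a budget shortfall.

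**Noisy Function Optimization.** Horel & Singer (2016) studied multiplicative errors for submodular functions, and proved lower bounds by hiding a planted set under the noise. For Noisy M$k$SC, Nguyen & Thai (2020) proved that offline Greedy has ratio $\frac{2+2\epsilon B}{1-\epsilon}$ in the monotone case. Theorem 1 matches this in one pass, up to a factor $(1+\delta)(1+\epsilon)$.

**Streaming Optimization.** Later work on $k$-submodular streams treats budgets (Pham et al., 2021) and a separate size bound for each label (Ene & Nguyen, 2022; Spaeh et al., 2025). For M$k$SC, the best earlier single-pass ratios valid for all $k$ that we know of remain 3 and 4.

For $k=1$, Badanidiyuru et al. (2014) obtained ratio $2+\delta$ for monotone functions. We use their lazily maintained grid of thresholds. Alaluf et al. (2022) obtained $2+\delta$ for non-monotone functions, using disjoint threshold solutions and exponential-time postprocessing. Passing discarded elements along a chain of copies is also a known device (Mirzasoleiman et al., 2018).

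The closest work in method is by Hajiaghayi et al. (2026). They prove that $9/4$ is the optimal ratio for non-monotone functions with $k=1$ and polynomially many queries. Their algorithm builds a seed that leaves room for the stored optimal elements, and completes it after the pass. We follow this plan. They find the seed by running all patterns of certain decisions in parallel, at a memory cost that grows quickly with the accuracy. BRIDGE replaces that enumeration by resampling, at polynomial cost.

## 3. BRIDGE Algorithm

A run that accepts every element of gain at least $\tau$ earns $\tau$ per accepted element, and each rejected element has gain below $\tau$. If the run ends with exactly $K$ elements, its value therefore pays for any $K$ rejected ones. However, the final size can jump over $K$ between two adjacent thresholds.

BRIDGE fills each such gap with distributions over solutions, one for each intermediate size. When a distribution grows too large, it is mixed with the next smaller one. Mixing preserves bounds on expected values and gains, and we show that the size stays concentrated.

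**Description.** Let $1/\gamma\ge100$ be an even integer, let $C$ be a large absolute constant, and set
$$J=\gamma^{-3},\quad q=\lceil J/B\rceil,\quad L=qB,\quad b=\lfloor L/J\rfloor,\quad \kappa=\frac{\gamma}{4J},\quad N=\lceil C\kappa^{-2}\ln(n/\gamma)\rceil .$$
Then $1\le b\le\gamma^3L$ and $L/b\le2J$.

A **list** $Y$ is a sequence of at most $L$ distinct elements. It is *full* if $|Y|=L$. Its **realization** $\mathbf r(Y)$ is the following random $k$-set. Cut $Y$ into consecutive groups of $q$ positions, the last of which may be partly empty. For each group in turn, choose one of its $q$ positions uniformly. If that position is occupied, add its element with the label that maximizes $F$, breaking ties by index.

Let $\mathbf r^\circ(Y)$ be the part of $\mathbf r(Y)$ that comes from complete groups. The size $|\mathbf r(Y)|$ is $|Y|/q$ rounded up or down, and its mean is $|Y|/q$. In particular $\mathbf r(Y)$ is feasible. If $Y$ is not full, then $|\mathbf r^\circ(Y)|<B$. Groups are needed only for small budgets: when $B\ge J$ we have $q=1$, and realizations are deterministic.

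A **population** $P$ consists of $N$ lists and a counter $\ell(P)$. For a function $\phi$ of lists, $P[\phi]$ denotes its average over the $N$ lists. For each integer $a$, let $\tau_a=(1+\gamma)^a$. The populations of *index* $a$ are:

- a **base** $P_a$, which starts with empty lists and counter 0, and is said to have *level* 0;
- for each integer $1\le j\le L/b$, a **bridge** $Q_{a,j}$ of *level* $j$, which exists exactly while $\ell(P_{a+1})<jb\le\ell(P_a)$.

Let $\Lambda$ be the largest value $F(\langle e,i\rangle)$ seen so far in the stream. Index $a$ is discarded once $\tau_{a+1}\le\gamma\Lambda/B$. An index with $\tau_a>\Lambda$ cannot have accepted any element, so it is kept implicitly. Thus only $O(\gamma^{-1}\log(B/\gamma))$ indices are stored.

---
**Algorithm 1** BRIDGE, on receiving an element $e$

1. **For each** population $P$, with index $a$:
   - For each non-full list $Y$ of $P$, draw a fresh $\mathbf r^\circ(Y)$ and give $Y$ the score $\hat D_e(\mathbf r^\circ(Y))$. Full lists score 0.
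   - If the average of the $N$ scores is at least $\tau_a$, *accept* $e$: append it to every non-full list and increase $\ell(P)$ by 1.
2. Delete each $Q_{a,j}$ with $\ell(P_{a+1})\ge jb$. If $\ell(P_a)$ has just reached $jb$ and $\ell(P_{a+1})<jb$, create $Q_{a,j}$ as a copy of $P_a$.
3. **For each** $Q=Q_{a,j}$ with $\ell(Q)=(j+1)b$, in increasing order of $j$, *mix* $Q$:
   - Let $Q'=Q_{a,j-1}$ if that bridge exists, and $Q'=P_{a+1}$ otherwise.
   - Let $\theta=b/\big((j+1)b-\ell(Q')\big)$.
   - Independently for each $t\in[N]$, with probability $\theta$ overwrite list $t$ of $Q$ with list $t$ of $Q'$.
   - Set $\ell(Q)=jb$.

---

The lists of a base are identical, and their length equals its counter. Between elements, $jb\le\ell(Q_{a,j})<(j+1)b$. So in Step 3 we have $(j-1)b\le\ell(Q')<jb$ for either choice of $Q'$, and
$$\tfrac12\le\theta<1,\qquad \theta\,\ell(Q')+(1-\theta)(j+1)b=jb. \tag{2}$$
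We say that BRIDGE *holds* an element if the element occurs in one of its lists.

**Proposition 1.** *With probability at least $1-\gamma^2$, the following is true at the end of the pass. For every integer $0\le K\le B$, there is a stored population such that the realization $\mathbf y$ of a uniformly random list in it satisfies:*

1. *$\mathrm E\,z(\mathbf y)\le9\gamma$, where $z(\mathbf y)=(|\mathbf y|-K)^+/(B-K)$, and $z(\mathbf y)=0$ if $K=B$.*
2. *For every set $A\subseteq O$ of $K$ elements that BRIDGE received but does not hold,*
$$\mathrm E\sum_{e\in A}\min\{v_e,D_e(\mathbf y)\}\le \mathrm E F(\mathbf y)+2\zeta_0K+26\gamma\,\mathrm{OPT}.$$

*The expectations are over $\mathbf y$ only.*

*Proof overview.* Put $\nu=\gamma\,\mathrm{OPT}/B$ and $G(Y)=\mathrm EF(\mathbf r(Y))$. For $e\in O$, put
$$w_e(Y)=\begin{cases}0&\text{if $Y$ is full or contains $e$,}\\ \mathrm E\min\{v_e,D_e(\mathbf r^\circ(Y))\}&\text{otherwise.}\end{cases}$$
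Outside an event of probability $\gamma^2$, the following claims hold after each received element, for every population $P$ of index $a$ and level $j$.

**Claim 1.** *There is an integer random variable $X$ with mean $\ell(P)$ and variance at most $2jb^2$ such that, for every real $x$, the fraction of lists of $P$ longer than $x$ is at most $\Pr[X>x]+2j\kappa$.*

**Claim 2.** *$P[G]\ge\ell(P)(\tau_a-\nu)/q-4j\kappa\,\mathrm{OPT}$.*

**Claim 3.** *Every received $e\in O$ satisfies $P[w_e]\le\tau_{a+1}+\nu+2\zeta_0+2j\kappa v_e$. If $P$ is a base, $\tau_{a+1}$ can be replaced by $\tau_a$.*

Each mix takes at least half of its weight from a lower level. For this reason the errors depend only on the level, however many mixes have occurred. The proposition follows by choosing a level with $jb\approx qK$. Appendix B gives the full proof. □

## 4. MSTREAM Algorithm

**Description.** MSTREAM runs $R=1/\gamma$ copies of BRIDGE in a chain, with a common $\Lambda$. Each copy passes the elements it no longer holds to the next. The copies therefore hold disjoint sets, and an element that is lost has been received by all of them.

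---
**Algorithm 2** MSTREAM

1. **For each** $e$ in the stream:
   - Query $F(\langle e,i\rangle)$ for all $i$, update $\Lambda$, and discard obsolete indices in all copies. Send $e$ to copy 1.
   - **For** $r=1,\dots,R$: copy $r$ runs Algorithm 1 on each element just sent to it. It then releases the elements that it no longer holds, including any it has just rejected. These are sent to copy $r+1$, or forgotten if $r=R$.
2. Let $T_r$ be the set held by copy $r$, and let $T=\bigcup_rT_r$.
3. **For each** stored population of each copy, draw the realization $\mathbf y$ of a uniformly random list and run COMPLETE$(\mathbf y)$.

**Return** the queried $k$-set of largest $F$-value.

---
**Algorithm 3** COMPLETE$(\mathbf y)$

1. Set $\mathbf x=\mathbf y$ and $\lambda=\Lambda$. Query $F(\mathbf x)$.
2. **While** $\lambda>\gamma\Lambda/B$:
   - **For each** $e\in T\setminus supp(\mathbf x)$, as long as $|\mathbf x|<B$:
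     - Let $i_1,i_2$ be the labels with the largest and second largest $\Delta_{e,i}F(\mathbf x)$.
     - Put $d_1=\Delta_{e,i_1}F(\mathbf x)$ and $d_2=(\Delta_{e,i_2}F(\mathbf x))^+$.
     - If $d_1\ge\lambda/1.02$, add $e$ to $\mathbf x$, choosing label $i_t$ with probability $p_t=d_t/(d_1+d_2)$ for $t=1,2$.
   - Set $\lambda=\lambda/1.02$.

---

From now on, $c=2$ if $f$ is **monotone**, and $c=4$ if $f$ is **non-monotone**. The algorithm does not need to know $c$ or $\epsilon$.

**Theorem 1.** *Let $0<\delta\le1$, and let $1/\gamma$ be the least even integer that is at least $102/\delta$. On any instance of Noisy M$k$SC, MSTREAM makes one pass, stores $O(B\delta^{-16}\log^2(2n/\delta))$ elements and numbers, and makes $O(nk\delta^{-16}\log^2(2n/\delta))$ queries, all on feasible $k$-sets. Its output satisfies*
$$\mathrm{OPT}\le(1+\delta)\,\frac{1+\epsilon}{1-\epsilon}\,(2+c\,\epsilon B)\;\mathrm Ef(\mathbf s).$$

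The proof uses two lemmas, proved in Appendix C. The first says that COMPLETE goes about halfway from the value of its starting point to the value of any stored extension.

**Lemma 1.** *Fix the state after the pass, a feasible $\mathbf y$, and an integer $0\le m\le B$. Let $\mathbf h\sqsupseteq\mathbf y$ be obtained by adding at most $m$ elements of $T$. Put $z=(|\mathbf y|+m-B)^+/m$, with $z=0$ if $m=0$. If COMPLETE$(\mathbf y)$ is run, then*
$$\mathrm E\big[2U+(1+cm)\zeta\big]\ge F(\mathbf y)+(1-z)f(\mathbf h)-2\gamma\,\mathrm{OPT}.$$

The second says that disjoint starting points cannot all damage the optimum, whether through wrong labels or through non-monotonicity.

**Lemma 2.** *Let $R\geq 4$ be even, and let $\mathbf y_1,\dots,\mathbf y_R$ have disjoint supports that avoid a set $A\subseteq O$. Let $\mathbf h_r$ equal $\mathbf y_r$ on $supp(\mathbf y_r)$, 0 on $A$, and $\mathbf o$ elsewhere. Put $W_r=\sum_{e\in A}\min\{v_e,D_e(\mathbf y_r)\}$. Then*
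$$\sum_{r=1}^R\big(f(\mathbf h_r)+W_r\big)\ge(R-4)\,\mathrm{OPT}.$$

*Proof of Theorem 1.* With probability at least $1-\gamma$, the conclusion of Proposition 1 holds for all $R$ copies. Condition on such a pass. Let $A=O\setminus T$ and $K=|A|$. Every copy has received all of $A$ and holds none of it.

For copy $r$, take the population that Proposition 1 gives for this $K$. Let $\mathbf y_r$ be the realization drawn from it in Step 3 of Algorithm 2, and define $\mathbf h_r$ and $W_r$ as in Lemma 2.

The $k$-set $\mathbf h_r$ extends $\mathbf y_r$ by at most $B-K$ elements of $T$. It is the disjoint union of two feasible $k$-sets, so $f(\mathbf h_r)\le2\,\mathrm{OPT}$. Lemma 1 with $m=B-K$, together with part 1 of Proposition 1, gives
$$\mathrm E\big[2U+(1+c(B-K))\zeta\big]\ge\mathrm E\big[F(\mathbf y_r)+f(\mathbf h_r)\big]-20\gamma\,\mathrm{OPT}.$$
Now apply part 2, and use $2\zeta_0\le c\zeta$:
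$$\mathrm E\big[2U+(1+cB)\zeta\big]\ge\mathrm E\big[W_r+f(\mathbf h_r)\big]-46\gamma\,\mathrm{OPT}.$$
By Lemma 2, the average of the right side over $r$ is at least $(1-50\gamma)\mathrm{OPT}$. Removing the conditioning and using (1), we obtain
$$(1-51\gamma)\,\mathrm{OPT}\le\frac{2-\epsilon+c\epsilon B}{1-\epsilon}\,\mathrm EU\le\frac{1+\epsilon}{1-\epsilon}(2+c\epsilon B)\,\mathrm Ef(\mathbf s).$$
The ratio follows because $1/(1-51\gamma)\le1+\delta$.

At any time, the copies together store $O(\gamma^{-5}\log(B/\gamma))$ populations. Each has $N=O(\gamma^{-8}\log(n/\gamma))$ lists, of length at most $L\le B+\gamma^{-3}$. Elements in transit between copies were either held before the current arrival or are the arriving element. This gives the memory bound.

Each copy receives each element at most once. If $q=1$, we store the labels with each list, and a score costs $O(k)$ queries. If $q>1$, then $B<J$, and a score costs $O(kJ)$ queries. Each call of COMPLETE costs $O(nk\log(B/\gamma))$ queries. Summing gives the query bound. □

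## 5. Lower Bounds

Both bounds below use known methods. We include them to show how little room Theorem 1 leaves. They rely on one observation: if $g$ is a normalized monotone submodular set function, then $f(\mathbf x)=g(supp(\mathbf x))$ is orthant submodular with nonnegative gains, and hence is monotone $k$-submodular.

**The constant 2.** Feldman et al. (2023, Theorems 1.3 and 1.4 of the arXiv version) prove the following. For every $\eta>0$ and every sufficiently large $B$, a randomized single-pass algorithm that obtains a $(1/2+\eta)$ fraction of the optimum for monotone submodular maximization under size bound $B$ needs $\Omega(\eta n/B^3)$ bits of memory. This holds even for coverage functions. By the observation, the same bound holds for M$k$SC with $\epsilon=0$ and any $k$.

**The noise term.** The next bound is a planted-set argument in the style of Horel & Singer (2016).

**Proposition 2.** *Fix $k$, $B$ and $0<\epsilon<1$. An algorithm for monotone Noisy M$k$SC that makes $o(n^2)$ queries has ratio at least $\frac{1-\epsilon+2\epsilon B}{1+\epsilon}$, even offline.*

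*Proof.* Let $M=(1-\epsilon)/(2\epsilon)$, fix $\eta>0$, and let $O$ be a uniformly random $B$-subset of $V$. For $S\neq\emptyset$, put
$$g(S)=M+\min\{B,\ |S\cap O|+\eta|S|\},\qquad g_0(S)=M+\min\{B,\ \eta|S|\},$$
and let both vanish on $\emptyset$. The function $g$ is monotone and submodular, with optimum $M+B$.

Let $F=(1+\epsilon)g_0$ on supports $S$ with $|S\cap O|\le1$ or $|S|\ge B/\eta$, and let $F=g$ elsewhere. This is a valid estimate because $(1-\epsilon)(x+1)\le(1+\epsilon)x$ for $x\ge M$.

Run the algorithm against $(1+\epsilon)g_0$, counting its output as one more query. These queries are independent of $O$. Each query of size below $B/\eta$ contains two elements of $O$ with probability $O(n^{-2})$. So with probability $1-o(1)$, the run against $F$ is identical and its output has value at most $M+1+\eta B$. Letting $n\to\infty$ and then $\eta\to0$ gives the ratio $(M+B)/(M+1)$, as claimed. □

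## 6. Conclusion

With an exact oracle and nearly linear memory, the optimal single-pass ratio for nonnegative M$k$SC is 2 for every $k\ge2$. Non-monotonicity costs nothing here, whereas for $k=1$ it raises the ratio to $9/4$ when queries are polynomially bounded. Under noise, MSTREAM has ratio about $2+2\epsilon B$ for monotone functions and $2+4\epsilon B$ in general. We leave open the exact dependence on $\epsilon B$, and whether the same ratios can be reached with an overhead small enough for practical use.

## A. Organization of the Appendix

Appendix B proves Claims 1–3 and Proposition 1. Appendix C proves Lemmas 1 and 2.

## B. BRIDGE Algorithm

### B.1. The good event

We use Hoeffding's inequality: an average of $N$ independent variables, each in an interval of length $\sigma$, differs from its mean by more than $\kappa\sigma$ with probability at most $2e^{-2N\kappa^2}$. We apply it to each operation conditionally on everything before that operation. Let $\mathcal E$ be the event that both of the following hold throughout the pass.

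**(E1)** In Step 1, the average score of each population is within $\nu$ of its conditional mean. The same holds when $\hat D_e$ is replaced by $D_e$ in the scores.

If $q=1$, or if the population is implicit, there is no randomness. Otherwise $B<J$ and the scores lie in $[-2\,\mathrm{OPT},2\,\mathrm{OPT}]$, so Hoeffding's deviation is $4\kappa\,\mathrm{OPT}\le\nu$.

**(E2)** At each mix, the new value of $Q[\phi]$ is within $\kappa\sigma$ of $\theta Q'[\phi]+(1-\theta)Q[\phi]$, for each of these pairs:

- $\phi=G$, with $\sigma=2\,\mathrm{OPT}$;
- $\phi=w_e$ for $e\in O$, with $\sigma=v_e$;
- $\phi(Y)=\mathbf 1[|Y|>x]$ for real $x$, with $\sigma=1$.

Only $L$ distinct functions in the last family are nonconstant. The total number of conditions is thus bounded by a fixed polynomial in $n/\gamma$. Each fails with probability at most $2(\gamma/n)^{2C}$, so $\Pr[\mathcal E]\ge1-\gamma^2$ for large $C$. We assume $\mathcal E$ for the rest of Appendix B.

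### B.2. Proofs of the claims

Each claim is proved by induction over the operations. A new bridge is a copy of $P_a$ and inherits its bounds. In a mix at level $j$, the population $Q'$ has level at most $j-1$. Since $\theta\ge1/2$,
$$\theta\cdot2(j-1)+(1-\theta)\cdot2j+1\le2j. \tag{3}$$

**Proof of Claim 1.** For a base, take the constant $X=\ell(P)$. When a bridge accepts an element, each list grows by at most one, so we replace $X$ by $X+1$.

At a mix, let $X$ and $X'$ be the variables for $Q$ and $Q'$. Take their mixture with weights $1-\theta$ and $\theta$. By (2), its mean is $jb$. The means of $X$ and $X'$ are both within $b$ of $jb$, so its variance is at most
$$\theta\cdot2(j-1)b^2+(1-\theta)\cdot2jb^2+b^2\le2jb^2.$$
Tail probabilities mix linearly. By (E2) and (3), the new additive error is at most $2j\kappa$. □

**Proof of Claim 2.** Suppose $e$ is appended to a non-full list $Y$. The realization changes only when the newly occupied position is chosen, which has probability $1/q$. In that case it changes from $\mathbf r^\circ(Y)$ to the best extension of $\mathbf r^\circ(Y)$ by $e$. Hence $G(Y)$ increases by exactly $\frac1q\mathrm E\hat D_e(\mathbf r^\circ(Y))$.

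By (E1), each acceptance therefore raises $P[G]$ by at least $(\tau_a-\nu)/q$, while the counter rises by 1.

At a mix, $Q'$ has index $a$ or $a+1$, so it satisfies the claimed bound with threshold $\tau_a$ and level $j-1$. The main term is linear in the counter, so (2) preserves it. By (E2) and (3), the new error is at most $2j\kappa\cdot2\,\mathrm{OPT}$. □

**Proof of Claim 3.** Consider the moment when $e$ is received. If $P$ accepts $e$, every list then contains $e$ or is full, so $P[w_e]=0$.

If $P$ rejects $e$, its average score is below $\tau_a$. By (1), applied to the queries of the pass, the same average with $D_e$ in place of $\hat D_e$ is at most $\tau_a+2\zeta_0$. By (E1), its conditional mean is at most $\tau_a+2\zeta_0+\nu$. That mean is at least $P[w_e]$.

Appending later elements cannot increase $w_e(Y)$. Indeed, with the same random choices $\mathbf r^\circ(Y)$ can only be extended, and $D_e$ is nonnegative and nonincreasing.

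At a mix, both possible choices of $Q'$ satisfy the bound with $\tau_{a+1}$ and level $j-1$. Now (E2) and (3) give the bound for the mixed population. □

### B.3. Proof of Proposition 1

**Choice of level.** Put
$$j=\begin{cases}\lfloor(qK-2\gamma L)/b\rfloor&\text{if }K\ge B/2,\\ \lfloor qK/b\rfloor+1&\text{if }K<B/2.\end{cases}$$
Since $b\le\gamma L$, in both cases $1\le j\le L/b$ and
$$jb/q\ge(1-6\gamma)K. \tag{4}$$
Call a list *short* if $|Y|<jb+2\gamma L$.

If $K\ge B/2$, a short list has $|Y|<qK\le L$. It is not full, and its realization has at most $K$ elements.

If $K<B/2$, a short list has $|Y|<qK+3\gamma L<L$. It is not full, and since $K$ is an integer,
$$\mathrm E(|\mathbf r(Y)|-K)^+=(|Y|/q-K)^+\le3\gamma B\le6\gamma(B-K).$$
So in both cases a short list is not full and satisfies $\mathrm E\,z(\mathbf r(Y))\le6\gamma$.

**Choice of population.** We find a population $P$, of some index $a$, in which at most a $3\gamma$ fraction of the lists are not short, and for which
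$$jb\,\tau_a/q\le P[G]+4\gamma\,\mathrm{OPT}. \tag{5}$$
Let $a_0$ be the smallest index that has not been discarded. Then $\tau_{a_0}\le\gamma\Lambda/B\le2\gamma\,\mathrm{OPT}/B$. There are two cases.

- Suppose $\ell(P_{a_0})<jb$. Take $P=P_{a_0}$. All its lists are short, and (5) holds because $jb/q\le B$ and $G\ge0$.
- Otherwise, let $a$ be the largest index with $\ell(P_a)\ge jb$. Then $\ell(P_{a+1})<jb$, so the bridge $P=Q_{a,j}$ exists. We have $jb\le\ell(P)\le2L$ and $2j\kappa\le\gamma$, so Claim 2 gives (5). A list that is not short has length above $\ell(P)+\gamma L$. By Claim 1 and Chebyshev's inequality, the fraction of such lists is at most
$$\frac{2jb^2}{\gamma^2L^2}+\gamma\le\frac{2b}{\gamma^2L}+\gamma\le3\gamma.$$

**The two bounds.** Since $z\le1$ always, $\mathrm E\,z(\mathbf y)\le6\gamma+3\gamma$. This is part 1.

For part 2, no list contains an element of $A$. For a non-full list $Y$, the relation $\mathbf r^\circ(Y)\sqsubseteq\mathbf r(Y)$ bounds the expected sum by $\sum_{e\in A}w_e(Y)$. For a full list, the sum is at most $\sum_{e\in O}v_e=\mathrm{OPT}$, and at most a $3\gamma$ fraction of the lists are full. Claim 3 therefore gives
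$$\mathrm E\sum_{e\in A}\min\{v_e,D_e(\mathbf y)\}\le(1+\gamma)\tau_aK+2\zeta_0K+5\gamma\,\mathrm{OPT}.$$
Finally, $\frac{1+\gamma}{1-6\gamma}\le1+8\gamma$ and $P[G]\le2\,\mathrm{OPT}$. So (4) and (5) give
$$(1+\gamma)\tau_aK\le(1+8\gamma)\big(P[G]+4\gamma\,\mathrm{OPT}\big)\le P[G]+21\gamma\,\mathrm{OPT}.$$
Since $P[G]=\mathrm EF(\mathbf y)$, part 2 follows. □

## C. MSTREAM Algorithm

### C.1. Proof of Lemma 1

Along the run of COMPLETE we update $\mathbf h$, $m$, and a counter $u$ that starts at $\min\{m,B-|\mathbf y|\}$. When $\langle e,i\rangle$ is added to $\mathbf x$, we decrease $u$ by 1, decrease $m$ by 1 if $e\in supp(\mathbf h)$, and then set $\mathbf h(e)=i$. The analysis stops when $u=0$ or when the procedure ends.

Throughout, $0\le u\le m$, and $\mathbf h$ extends $\mathbf x$ by at most $m$ elements of $T$. Put $z=(m-u)/m$, with $z=0$ if $m=0$. Initially this is the $z$ of the lemma. Define
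$$\psi(z)=\frac{z+z^2}2,\qquad \Gamma=f(\mathbf h)-F(\mathbf x)-\zeta\big(1+2m+(c-2)u\big),\qquad \Phi=2F(\mathbf x)+(1-\psi(z))\Gamma .$$

While $u>0$ we have $|\mathbf x|<B$, and every $e\in T\setminus supp(\mathbf x)$ satisfies $D_e(\mathbf x)\le\lambda+2\zeta$. In the first round this follows from the definition of $\Lambda$. Afterwards it holds because $e$ was rejected in the previous round. Both cases use (1) and orthant submodularity. Hence $f(\mathbf h)\le F(\mathbf x)+\zeta+m(\lambda+2\zeta)$, which gives
$$\Gamma\le m\lambda\qquad\text{while }u>0. \tag{6}$$

**The loss in one step.** Consider the addition of an element $e$. Primes denote values after the step, and a bar denotes the average over the two labels with weights $p_1\ge p_2$. The average gain in $F(\mathbf x)$ is
$$g=\frac{d_1^2+d_2^2}{d_1+d_2}\ge(2\sqrt2-2)d_1\ge0.828\,d_1 .$$
Also $d_2\le g$ and $2p_2d_1=2p_1d_2\le g$.

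Let $\alpha_i$ be the gain in $f$ from adding $\langle e,i\rangle$ to $\mathbf h$ with $e$ removed. By orthant submodularity and (1), $\alpha_{i_1}\le d_1+2\zeta$, and $\alpha_i\le d_2+2\zeta$ for all $i\ne i_1$. Put $\bar\alpha=p_1\alpha_{i_1}+p_2\alpha_{i_2}$. Pairwise monotonicity gives $\alpha_{i_1}+\alpha_{i_2}\ge0$, and so
$$-\bar\alpha\le(p_1-p_2)\alpha_{i_2}\le(p_1-p_2)(d_2+2\zeta). \tag{7}$$
We bound the average loss $f(\mathbf h)-\overline{f(\mathbf h')}$ in three cases.

- If $e\notin supp(\mathbf h)$, the loss is $-\bar\alpha$. Since $(p_1-p_2)d_2=d_1-g$, it is at most $d_1-g+2\zeta$ by (7). For monotone $f$ it is at most $0\le d_1-g$.
- If $\mathbf h(e)=i_1$, the loss is $p_2(\alpha_{i_1}-\alpha_{i_2})\le2p_2\alpha_{i_1}\le g+4\zeta$. For monotone $f$ it is at most $p_2\alpha_{i_1}\le g+2\zeta$.
- If $\mathbf h(e)=i\notin\{0,i_1\}$, the loss is $\alpha_i-\bar\alpha\le2p_1(d_2+2\zeta)\le g+4\zeta$ by (7). For monotone $f$ it is at most $\alpha_i\le g+2\zeta$.

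In each case, the decrease of $2m+(c-2)u$ cancels the multiple of $\zeta$. Thus $\overline{\Gamma'}\ge\Gamma-\beta$, where $\beta=2g$ if $e\in supp(\mathbf h)$ and $\beta=d_1$ otherwise.

**The potential in one step.** The new value $z'\ge z$ does not depend on the label. By (6), $\Gamma\le1.02\,m\,d_1$. Since $\psi$ is increasing and convex, with derivative $\frac12+z$,
$$\overline{\Phi'}-\Phi\ \ge\ 2g-(1-\psi(z'))\beta-1.02\,d_1\,m(z'-z)\left(\tfrac12+z'\right). \tag{8}$$

- If $e\in supp(\mathbf h)$, then $m(z'-z)=z'$. This includes $m=1$, where $z=z'=0$. We have $z'(\frac12+z')\le\frac32\psi(z')$ on $[0,1]$. So the right side of (8) is at least $\psi(z')(2g-1.53\,d_1)\ge0$.
- If $e\notin supp(\mathbf h)$, then $m(z'-z)=1$. We have $\frac12+z'\le\psi(z')+\frac58$, and hence $1.02(\frac12+z')\le\psi(z')+0.655$. So the right side of (8) is at least $2g-1.655\,d_1\ge0$.

Thus $\overline{\Phi'}\ge\Phi$ at every step of every execution.

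The number $\zeta$ depends on later random choices, but its coefficient in $\Phi'$ is the same for both labels. Therefore $\Phi'-\overline{\Phi'}$ does not involve $\zeta$, and it has mean zero given the history before the label is drawn. Summing over the at most $B$ steps gives $\mathrm E\,\Phi_{\rm end}\ge\mathrm E\,\Phi_{\rm start}$.

**The two ends.** When the analysis stops, there are three possibilities.

- If $u=0<m$, then $\psi(z)=1$.
- If $u=m=0$, then $\mathbf h=\mathbf x$ and $\Gamma\le0$.
- If $u>0$, then $\lambda\le\gamma\Lambda/B$, and (6) gives $\Gamma\le2\gamma\,\mathrm{OPT}$.

In all three, $\Phi_{\rm end}\le2U+2\gamma\,\mathrm{OPT}$. At the start, $\psi(z)\le z$, $u\le m$ and $f,F\ge0$, so
$$\Phi_{\rm start}\ge F(\mathbf y)+(1-z)f(\mathbf h)-(1+cm)\zeta .$$
Taking expectations proves the lemma. □

### C.2. Proof of Lemma 2

Let $\mathbf h_r^+$ be $\mathbf h_r$ with the elements of $A$ added under their labels in $\mathbf o$. Thus $\mathbf h_r^+$ differs from $\mathbf o$ only on $supp(\mathbf y_r)$. The lemma follows by combining the two claims below.

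**Claim 4.** $\sum_r f(\mathbf h_r^+)\ge(R-3)\,\mathrm{OPT}$.

*Proof.* For $t=1,\dots,R/2$, replace the pair $\mathbf h^+_{2t-1},\mathbf h^+_{2t}$ by its meet and its join. By $k$-submodularity, the sum of the values does not increase.

At any element, at most one of the original $R$ $k$-sets differs from $\mathbf o$. This has two consequences for the new $k$-sets.

- An element of $O$ has its optimal label in at least $R-2$ of them, and label 0 in the rest.
- An element outside $O$ has a nonzero label in at most one of them.

So all the new $k$-sets are restrictions of a single labeling that extends $\mathbf o$. On these restrictions, $f$ is a nonnegative submodular set function of the support.

Repeatedly replace two incomparable supports by their union and intersection. This does not increase the sum, and it preserves the number of sets containing each element. It terminates because the sum of the squared sizes increases. The result is a chain $S_1\supseteq\dots\supseteq S_R$, where $S_t$ consists of the elements that lie in at least $t$ sets. For $2\le t\le R-2$ we have $S_t=O$, which has value $\mathrm{OPT}$. The other three values are nonnegative. □

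**Claim 5.** $\sum_r\big(f(\mathbf h_r^+)-f(\mathbf h_r)\big)\le\sum_rW_r+\mathrm{OPT}$.

*Proof.* Let $C_r=O\cap supp(\mathbf y_r)$. For $e\in O\setminus C_r$, let $v_e^r$ be the gain of $\langle e,\mathbf o(e)\rangle$ at $\mathbf o_{<e}$ with $C_r$ removed. By orthant submodularity, $v_e^r\ge v_e$.

The numbers $v_e^r$ sum to the value of $\mathbf o$ with $C_r$ removed, which is at most $\mathrm{OPT}$. Therefore
$$\sum_{e\in O\setminus C_r}(v_e^r-v_e)\le\sum_{e\in C_r}v_e .$$

Now add the elements of $A$ to $\mathbf h_r$ in the fixed order of $O$. When $e$ is added, the current $k$-set extends $\mathbf y_r$, and it also extends $\mathbf o_{<e}$ with $C_r$ removed. The gain of $e$ is thus at most
$$\min\{v_e^r,D_e(\mathbf y_r)\}\le\min\{v_e,D_e(\mathbf y_r)\}+(v_e^r-v_e).$$
Since $A\subseteq O\setminus C_r$, we get
$$f(\mathbf h_r^+)-f(\mathbf h_r)\le W_r+\sum_{e\in C_r}v_e .$$
The sets $C_r$ are disjoint and the $v_e$ are nonnegative, so the last terms sum to at most $\mathrm{OPT}$ over all $r$. □
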